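# Optimal Hardness of Approximating the Embedding Dimension of Contrastive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $m$ non-contradictory triplets "$x$ is closer to $y$ than to $z$" can be realized in Euclidean space of dimension $O(\sqrt m)$, as shown by Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev. One would hope to do much better when the data is in fact low-dimensional. We prove that, unless P = NP, no efficient algorithm does, even when the data lies in the plane. For every $\varepsilon>0$, it is NP-hard to distinguish:

- for $m$ triplets in $\ell_2$: dimension at most $2$ from dimension above $m^{1/2-\varepsilon}$;
- for general distance comparisons on $n$ points in $\ell_2$: dimension at most $2$ from dimension above $n^{1-\varepsilon}$;
- in $\ell_p$ for $1\le p\le 2$: constant dimension from the same two thresholds.

Both Euclidean exponents are optimal. In particular, no efficiently computable data-dependent bound improves on the approximation guarantee of arboricity by a polynomial factor.

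## 1 Introduction

Embeddings are often trained from comparisons between distances, and their dimension governs the cost of storing and searching them. Worst-case bounds on this dimension are large. The usual response is that real data has a low-dimensional ground truth. We ask whether an algorithm can take advantage of such a ground truth, for two kinds of input.

**Contrastive Learning** A triplet $(x,y^+,z^-)$ requires the anchor $x$ to be closer to $y$ than to $z$. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev [ACFY24] showed that $m$ non-contradictory triplets can be realized in $\ell_2$ in dimension $4r=O(\sqrt m)$, where $r$ is the arboricity of the graph of compared pairs. They also showed that some instances need dimension $\Omega(\sqrt m)$. Their upper bound depends only on which pairs are compared, and not on the outcomes. They name bi-criteria algorithms and sharper data-dependent bounds as open directions. Both lead to the following question:

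*If $m$ triplets can be realized in a small dimension, in how many dimensions can a polynomial-time algorithm realize them?*

**Ordinal Embeddings** In non-metric multidimensional scaling [She62, Kru64], the two compared pairs need not share a point. Dimension $n-1$ is always enough for $n$ points (see [BL05, CI24]).

*If comparisons among $n$ points can be realized in a small dimension, can one efficiently realize them in substantially fewer than $n$ dimensions?*

### 1.1 Our Results and Techniques

Let $V$ be a set of $n$ points, and write $[n]=\{1,\dots,n\}$. A *comparison* $xy\prec x'y'$ is satisfied by a map $F$ from $V$ to a normed space if $\|F(x)-F(y)\|<\|F(x')-F(y')\|$. The triplet $(x,y^+,z^-)$ is the comparison $xy\prec xz$. A set $Q$ of comparisons is *non-contradictory* if it has no cycle as a relation on unordered pairs. A map *realizes* $Q$ if it satisfies all its comparisons. Let $\dim_p(Q)$ be the least $d$ for which $Q$ can be realized in $\ell_p^d$.

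**Theorem 1** (Triplets). *For every $\varepsilon>0$, given a set $Q$ of $m$ non-contradictory triplets, it is NP-hard to distinguish $\dim_2(Q)\le 2$ from $\dim_2(Q)>m^{1/2-\varepsilon}$.*

**Theorem 2** (General comparisons). *For every $\varepsilon>0$, given a non-contradictory set $Q$ of comparisons on $n$ points, it is NP-hard to distinguish $\dim_2(Q)\le 2$ from $\dim_2(Q)>n^{1-\varepsilon}$.*

**Theorem 3** (Embedding in $\ell_p$). *For every $\varepsilon>0$ there is a constant $q$ such that, for every $p\in[1,2]$, Theorems 1 and 2 hold for $\dim_p$ with the dimension $2$ replaced by $q$.*

Table 1: Our results

| Setting | Promised dimension | NP-hard to achieve | Always sufficient |
|---|---|---|---|
| $\ell_2$, $m$ triplets | $2$ | $m^{1/2-\varepsilon}$, Theorem 1 | $O(\sqrt m)$ [ACFY24] |
| $\ell_2$, triplets of arboricity $r$ | $2$ | $r^{1-\varepsilon}$, Corollary 4 | $4r$ [ACFY24] |
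| $\ell_2$, comparisons on $n$ points | $2$ | $n^{1-\varepsilon}$, Theorem 2 | $n-1$ [BL05] |
| $\ell_p$, $1\le p<2$, $m$ triplets | $O_\varepsilon(1)$ | $m^{1/2-\varepsilon}$, Theorem 3 | $O(m)$ for $p=1$ [ACFY24] |

The hardness is not caused by numerical precision: the planar realizations fit on an integer grid of polynomial size (Section 4.2). In the next statement, algorithms output rational coordinates.

**Corollary 4.** *Fix $0<\varepsilon<1/2$ and consider triplets in $\ell_2$.*

*(a) Unless P = NP, no polynomial-time algorithm approximates $\dim_2(Q)$ within a factor $m^{1/2-\varepsilon}$ or $r^{1-\varepsilon}$. Nor can one realize every $Q$ with $\dim_2(Q)\le2$ in that many dimensions.*

*(b) Unless NP = RP, triplets labeled by a planar embedding cannot be PAC-learned to error $\gamma$ in time $\mathrm{poly}(n,1/\gamma)$ by a learner that outputs an embedding of dimension at most $n^{1/2-\varepsilon}$.*

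For comparison, $\tilde O(n/\gamma)$ samples suffice in (b) when running time is ignored [AAE+24].

All these results come from one reduction, proved in Section 4. Call a norm on the plane *$q$-symmetric* if it is invariant under rotation by $2\pi/q$.

**Theorem 5.** *Let $1/\alpha\ge4$ be an integer. There are an odd prime $q$ and a deterministic polynomial-time algorithm that maps a 3SAT formula to an integer $d$, a set $Q_{\rm tri}$ of at most $d^{2+4\alpha}$ triplets, and a set $Q_{\rm gen}$ of comparisons on at most $d^{1+2\alpha}$ points. Both sets are non-contradictory, and the following hold.*

*(a) If the formula is satisfiable, both sets can be realized in every $q$-symmetric normed plane.*

*(b) Otherwise, neither set can be realized in $\ell_p^d$ for any $p\in[1,2]$.*

**Our Techniques** Comparisons alone carry no metric information, since every non-contradictory set is realized by a small perturbation of a regular simplex. Any gadget must therefore use the bound $d$ on the dimension. To obtain optimal exponents, it must do so with about $d^2$ comparisons, and for Theorem 2 with about $d$ points.

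We first build a *ruler* (Section 2). If slightly more than $d$ points in dimension $d$ order their distances as points on a line do, then one distance is much smaller than another. Nesting this gadget produces a tiny distance. The tiny distance lets us force two unknown distances to be nearly equal.

We then use these near-equalities to encode an assignment $\xi\in\mathbb F_q^N$ by points on circles, where the $j$-th layer of points is obtained from the previous layer by rotations that depend on $\xi_j$. An arbitrary realization may use any orthogonal maps in place of the rotations. The main lemma (Section 3) shows that a low-dimensional realization is nevertheless close to a superposition of actual assignments. Each layer splits every assignment into $q$ extensions. Low dimension lets us discard all but about $d$ of them, and lossless hashing keeps the survivors apart using about $d$ points. The errors add up over the layers instead of multiplying, so accuracy $1/\mathrm{poly}(N)$ is enough.

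This tolerance is what gives the optimal exponent for triplets. A short chain of triplets can compare two distant pairs only if the longer pair is not too short, whereas many of our encoding points coincide. We therefore copy the points onto several concentric circles, impose equalities across different circles, and average over the copies.

### 1.2 Previous Work

Deciding whether comparisons can be realized on the line is NP-hard by reduction from betweenness [Opa79, ML11, ACFY24]. Peters [Pet17] showed that recognizing Euclidean preference profiles, which are special sets of triplets, is $\exists\mathbb R$-complete in each fixed dimension $d\ge2$. These results give the algorithm no extra dimensions.

Arvanitakis, Chatziafratis and Luo [ACL26] showed that accuracy can collapse to about $1/2$ when the dimension is a small constant fraction of the true one. They also showed that beating accuracy $1/2$ on nearly realizable instances is hard under the Unique Games Conjecture. That hardness comes from cycles among the comparisons, so it does not apply to non-contradictory data.

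Gaps are known for related problems with numerical input. For positive semidefinite matrix completion, Chawin and Haviv [CH25], improving on [HMRW14], show that rank $d$ is NP-hard to distinguish from rank $2^{(1-o(1))d/2}$ for large constant $d$. Guruswami, Ren and Tang [GRT26] use low-rank pseudo-moment matrices to prove inapproximability of rank minimization over finite fields.

Several of our ingredients come from elsewhere. The principle that a low-rank moment matrix comes from an actual measure is that of flat extensions [CF96]. Lossless expanders were used for sparse recovery in [BGI+08], and the linear form of the Guruswami–Umans–Vadhan expander [GUV09] was used for sparse Fourier sampling by Cheraghchi and Indyk [ChI17]. Our starting problem linearizes Label Cover in the manner of [ABSS97].

## 2 Forcing Small Distances

Our instances have a distinguished point $o$. To treat all $p\in[1,2]$ at once, we work with Euclidean configurations of low approximate dimension.

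**Definition 6** (Thin configuration). *A map $f$ from $V$ to a finite-dimensional Euclidean space, with $f(o)=0$, is* $R$-thin *if the following holds for all $\lambda>0$ and $\delta\in(0,1)$. Some linear subspace of dimension at most $R/\delta^4$ is within distance $\delta\lambda$ of every $f(x)$ with $\|f(x)\|\le\lambda$.*

**Lemma 7.** *If $Q$ can be realized in $\ell_p^d$ for some $p\in[1,2]$, then it has an $R$-thin realization with $R=12d\lceil\log_2 2d\rceil$.*

For $p=2$ this is immediate. The other cases are proved in Appendix B.

**Definition 8** (Segment). *A* segment *on points $x_0=o,x_1,\dots,x_T$ consists of the triplets*

- *$x_ix_j\prec x_ix_{j+1}$ for $0\le i<j<T$, and $x_ix_j\prec x_ix_{j-1}$ for $0<j<i\le T$;*
- *$x_ix_{i-1}\prec x_ix_{i+1}$ for $0<i<T$.*

**Lemma 9.** *If an $R$-thin map $f$ realizes a segment, then $\|f(x_1)\|\le(2^{11}R/T)^{1/6}\,\|f(x_T)\|$.*

*Proof.* Put $\lambda=\|f(x_T)\|$ and $\tau=\|f(x_1)\|/\lambda$. We may assume $\tau>0$. Let $\Delta(i,j)=\|f(x_i)-f(x_j)\|^2$ and $u_j=f(x_j)-f(x_{j-1})$. The second family of triplets gives $\|u_j\|\ge\tau\lambda$ for all $j\in[T]$.

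By the first family, $\Delta(i,\cdot)$ decreases to $0$ and then increases. Also $\Delta(i,j)\le\Delta(i,T)\le\Delta(0,T)=\lambda^2$ for $i<j$. Hence each $\Delta(i,\cdot)$ has total variation at most $2\lambda^2$. Since
$$2\langle u_i,u_j\rangle=\big[\Delta(i-1,j)-\Delta(i-1,j-1)\big]-\big[\Delta(i,j)-\Delta(i,j-1)\big],$$
we get $\sum_j|\langle u_i,u_j\rangle|\le2\lambda^2$ for every $i$. So the Gram matrix of the $u_j$, and therefore also $\sum_ju_ju_j^\top$, has operator norm at most $2\lambda^2$.

Apply thinness with $\delta=\tau/4$, and let $\Pi$ project onto the resulting subspace. Then $\|u_j-\Pi u_j\|\le\tau\lambda/2$, so $\|\Pi u_j\|\ge\tau\lambda/2$. It follows that
$$\frac{T\tau^2\lambda^2}{4}\le\sum_j\|\Pi u_j\|^2\le2\lambda^2\operatorname{rank}\Pi\le\frac{2^9\lambda^2R}{\tau^4}.\qquad\square$$

From now on $\alpha$ is as in Theorem 5. Set $K=100^{6/\alpha}$ and $G=1+12/\alpha$.

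**Definition 10** (Ruler). *Let $T=K^J$. The* ruler *consists of $G$ segments $o=x_{g,0},x_{g,1},\dots,x_{g,T}$, for $g\in[G]$, where $x_{g+1,T}$ is identified with $x_{g,1}$. Its* ticks *are the points $t_s=x_{1,K^s}$ for $0\le s\le J$. We write $o'=x_{G,1}$.*

**Corollary 11.** *Suppose that $T^{1-\alpha}\ge2^{11}R$ and that an $R$-thin map $f$ realizes the ruler. Then for some $0\le s<J$,*
$$\|f(t_s)\|\le\tfrac1{100}\|f(t_{s+1})\|\qquad\text{and}\qquad\|f(o')\|\le T^{-2}\|f(t_{s+1})\|.$$

*Proof.* The ratio in Lemma 9 is at most $T^{-\alpha/6}=100^{-J}$. The first segment gives $\|f(t_0)\|\le100^{-J}\|f(t_J)\|$, so some $s$ satisfies the first inequality. The other $12/\alpha$ segments give $\|f(o')\|\le T^{-2}\|f(t_0)\|$. Finally, $\|f(t_0)\|\le\|f(t_{s+1})\|$. □

## 3 Decoding Low-Dimensional Embeddings

In this section, $q\ge5$ is a fixed prime, $\omega=e^{2\pi\mathrm i/q}$, and $e_1,\dots,e_N$ is the standard basis of $\mathbb F_q^N$. Expectations over finite sets and lists are uniform.

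### 3.1 The Starting Problem and the Hash Functions

The two lemmas of this subsection follow from standard results and are proved in Appendix A.

**Lemma 12.** *A 3SAT formula can be mapped in polynomial time to a list $\mathcal A$ of $M$ linear forms on $\mathbb F_q^N$ and one more linear form $b$, such that the following hold.*

*(a) If the formula is satisfiable, some $\xi\in\mathbb F_q^N$ has $a(\xi)\in\{0,1\}$ for all $a\in\mathcal A$ and $b(\xi)=(q-1)/2$.*

*(b) Otherwise, every $\xi\in\mathbb F_q^N$ satisfies $\mathbb E_{a\in\mathcal A}|\omega^{a(\xi)}-1|^2\ge\frac18|\omega^{b(\xi)}-1|^2$.*

**Definition 13** (Lossless list). *A list $\mathcal H$ of linear maps on $\mathbb F_q^N$ is* $(k,\gamma)$-lossless *if $\mathbb E_{h\in\mathcal H}|h(S)|\ge(1-\gamma)|S|$ for every $S\subseteq\mathbb F_q^N$ with $|S|\le k$.*

**Lemma 14.** *Given $N$ and integers $k,1/\gamma\ge2$, one can compute in time $\mathrm{poly}(N,k,1/\gamma)$ a $(k,\gamma)$-lossless list $\mathcal L$ of linear maps $\mathbb F_q^N\to\mathbb F_q^\nu$ with*
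$$|\mathcal L|\,q^\nu\le k^{1+\alpha}\big(N\gamma^{-1}\log_2k\big)^{O(1)}.$$
*The implied constants depend only on $q$ and $\alpha$.*

### 3.2 The Decoding Lemma

Let $W$ be a coordinate space over $\mathbb F_q$, and let $\mathcal H$ be a list of linear maps $\mathbb F_q^N\to W$. For $v\colon\mathcal H\times W\to\mathbb C^D$, define
$$\hat v(h,y)=\mathbb E_w\,\omega^{-w\cdot y}v(h,w),\qquad\|v\|^2=\mathbb E_{h,w}\|v(h,w)\|^2=\mathbb E_h\sum_{y\in W}\|\hat v(h,y)\|^2.$$
The dimension $D$ is arbitrary. Fix $0<\delta\le1/q$.

**Definition 15** (Sparse program). *An* $R'$-sparse program *is a sequence of functions $v_0,\dots,v_N$ from $\mathcal H\times W$ to the unit ball of $\mathbb C^D$, with $v_0$ constant, such that the following hold for each $j\in[N]$.*

- *(Step) There are unitary matrices $U_{j,\beta}$, for $\beta\in\mathbb F_q$, such that $\|v_j-U_jv_{j-1}\|\le\delta$, where $(U_jv)(h,w)=U_{j,\,w\cdot h(e_j)}\,v(h,w)$.*
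- *(Sparsity) For each $h$ there is a set $Z_{j,h}\subseteq W$ of size at most $R'$ with $\sum_{y\notin Z_{j,h}}\|\hat v_j(h,y)\|^2\le4\delta^2$.*

An assignment $\xi$ gives the $1$-sparse program $v_j(h,w)=\omega^{w\cdot h(\xi^{(j)})}$, where $\xi^{(j)}=(\xi_1,\dots,\xi_j,0,\dots,0)$. We show that every sparse program ends close to a superposition of these.

**Definition 16** (Mixture). *A* mixture *consists of coefficients $c\colon\mathbb F_q^N\to\mathbb C^D$ and sets $S_h\subseteq\mathbb F_q^N$, for $h\in\mathcal H$, such that $h$ is injective on $S_h$ and*
$$\sum_\xi\|c(\xi)\|^2\le1,\qquad\mathbb E_h\sum_{\xi\notin S_h}\|c(\xi)\|^2\le\delta^2.$$
*We call $\|c(\xi)\|^2$ the* mass *of $\xi$. The* function *of the mixture is $\Phi(h,w)=\sum_{\xi\in S_h}\omega^{w\cdot h(\xi)}c(\xi)$.*

By injectivity, the nonzero Fourier coefficients of $\Phi(h,\cdot)$ are the nonzero vectors $c(\xi)$ with $\xi\in S_h$. In particular, $\|\Phi\|\le1$.

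**Proposition 17.** *Let $\mathcal H$ be $(k,\delta^2)$-lossless. Any $c$ with total mass at most $1$ and support of size at most $k$ can be completed to a mixture.*

*Proof.* Order the support by non-increasing mass. Let $S_h$ contain, from each fiber of $h$ on the support, the first element. For an initial segment $S$ of the order, $|S\cap S_h|=|h(S)|$, so $\mathbb E_h|S\setminus S_h|\le\delta^2|S|$. The mass function is a nonnegative combination of indicators of initial segments, and the claim follows by linearity. □

**Lemma 18** (Decoding). *Let $k\ge R'/\delta^2$ be an integer, and let $\mathcal H$ be $(qk,\delta^2)$-lossless. For every $R'$-sparse program there is a mixture whose function $\Phi$ satisfies $\|v_N-\Phi\|^2\le7qN\delta$.*

*Proof.* By induction on $j$, we construct a mixture supported on at most $k$ vectors in the span of $e_1,\dots,e_j$, whose function $\Phi_j$ satisfies $\|v_j-\Phi_j\|^2\le7qj\delta$. For $j=0$, let $c(0)$ be the value of $v_0$ and let $S_h=\{0\}$. Now let $(c,(S_h))$ be the mixture for $j-1$.

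*Splitting.* For $z\in\mathbb F_q$ put $\hat U_z=\mathbb E_\beta\,\omega^{-\beta z}U_{j,\beta}$. Then $U_{j,\beta}=\sum_z\omega^{\beta z}\hat U_z$. By Parseval's identity and unitarity, $\sum_z\|\hat U_zu\|^2=\|u\|^2$ for every vector $u$. Define
$$c'(\xi+ze_j)=\hat U_z\,c(\xi)\qquad\text{for }\xi\in\operatorname{supp}c,\ z\in\mathbb F_q,$$
and let $c'$ vanish elsewhere. This divides the mass of each $\xi$ among its $q$ extensions. We may assume $S_h\subseteq\operatorname{supp}c$. With $S_h^+=S_h+\mathbb F_qe_j$, linearity of $h$ gives
$$(U_j\Phi_{j-1})(h,w)=\sum_{\xi\in S_h^+}\omega^{w\cdot h(\xi)}c'(\xi).$$
The map $h$ is at most $q$-to-one on $S_h^+$, and the expected $c'$-mass outside $S_h^+$ is at most $\delta^2$.

*Removing collisions.* By Proposition 17, complete $c'$ to a mixture with sets $S_h'$ and function $\Phi'$. The difference $U_j\Phi_{j-1}-\Phi'$ is a signed sum over the symmetric difference of $S_h^+$ and $S_h'$. This set has expected mass at most $2\delta^2$, and at most $q+1$ of its elements share a frequency $h(\xi)$. By Cauchy–Schwarz, $\|U_j\Phi_{j-1}-\Phi'\|^2\le2(q+1)\delta^2$.

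The operator $U_j$ is an isometry, and $1+\sqrt{2q+2}\le q$. So (Step) gives $\|v_j-\Phi'\|\le\|v_{j-1}-\Phi_{j-1}\|+q\delta$. Since $\|v_{j-1}-\Phi_{j-1}\|\le2$ and $q\delta\le1$,
$$\|v_j-\Phi'\|^2\le\|v_{j-1}-\Phi_{j-1}\|^2+5q\delta.\tag{1}$$

*Pruning.* Keep the $k$ heaviest coefficients of $c'$ and set the others to zero. With the same sets $S_h'$, this is a mixture. Let $\Phi_j$ be its function, and let $\Phi^-=\Phi'-\Phi_j$. For each $h$, the functions $\Phi_j$ and $\Phi^-$ have disjoint Fourier supports. Hence
$$\|v_j-\Phi_j\|^2=\|v_j-\Phi'\|^2+2\operatorname{Re}\langle v_j,\Phi^-\rangle-\|\Phi^-\|^2.\tag{2}$$

Every discarded coefficient has mass at most $1/k$. So for each $h$,
$$\sum_{y\in Z_{j,h}}\|\hat\Phi^-(h,y)\|^2\le R'/k\le\delta^2.$$
By Cauchy–Schwarz, the frequencies in $Z_{j,h}$ contribute at most $\delta$ to $|\langle v_j,\Phi^-\rangle|$. By (Sparsity), the remaining frequencies contribute at most $2\delta$. Together, (1) and (2) show that the squared error grows by at most $5q\delta+6\delta\le7q\delta$. □

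## 4 The Reduction

In this section, we prove Theorem 5 and derive the other results from it.

### 4.1 Construction

**Choice of parameters** Fix a prime $q>30K$, and apply Lemma 12 to obtain $\mathcal A$, $b$, $N$ and $M$. For a large integer constant $C=C(\alpha)$, set
$$\delta=\frac1{2800qN},\quad B=\frac4{\delta^2},\quad P=100KB,\quad d=(N+M)^C,\quad R=12d\lceil\log_22d\rceil,\quad k=\frac R{\delta^6}.$$
Let $T=K^J$ be the least power of $K$ with $T^{1-\alpha}\ge2^{11}R$. Note that $T\ge d$.

Take a $(qk,\delta^2)$-lossless list $\mathcal L$ from Lemma 14, and let $W=\mathbb F_q^{\nu+2}$. The list $\mathcal H$ contains, for each $(L,a)\in\mathcal L\times\mathcal A$, the map
$$h(\xi)=\big(L(\xi),\,a(\xi),\,b(\xi)\big)\in W.$$
Appending coordinates cannot create collisions, so $\mathcal H$ is also $(qk,\delta^2)$-lossless. Let $w_a$ and $w_b$ be the last two standard basis vectors of $W$, in this order. We have
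$$|\mathcal H||W|\le d^{1+\alpha}\big((N+M)\log d\big)^{O(1)},\tag{3}$$
where the implied constant does not depend on $C$. For large $C$, therefore,
$$|\mathcal H||W|\le d^2,\qquad d>8KB,\qquad d\ge48/\delta^2.\tag{4}$$

**Cores** The instance consists of the ruler and one *core* for each scale $0\le s<J$. Different cores use different points. We first describe a core using *equalities* $xy\approx x'y'$, which are replaced by comparisons below.

**Definition 19** (Core). *The* nodes *are the triples $(j,h,w)$ with $0\le j\le N$, $h\in\mathcal H$ and $w\in W$. All triples with $j=0$ are identified with a single node $*$. The core at scale $s$ has $B$ points $u^1,\dots,u^B$ for each node $u$. It has the following constraints, for all nodes $u$, all $i\ne i'$ in $[B]$, all $j\in[N]$, all $h,h'\in\mathcal H$ and all $w,w'\in W$.*

- *(Radius) $ou^i\prec ot_{s+1}$ and $ou^i\approx o\,*^i$.*
- *(Copies) $u^iu^{i'}\prec ot_s$.*
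- *(Layer) If $w\cdot h(e_j)=w'\cdot h'(e_j)$, then*
$$(j-1,h,w)^i\,(j-1,h',w')^{i'}\approx(j,h,w)^i\,(j,h',w')^{i'}.$$
- *(Shift) $(j,h,w)^i\,(j,h,w')^{i'}\approx(j,h,w-w')^i\,(j,h,0)^{i'}$.*
- *(Short) $(N,h,w)^1\,(N,h,w+w_a)^1\prec ot_s$.*
- *(Long) $ot_{s+1}\prec(N,h,w)^1\,(N,h,w+w_b)^1$.*

**Construction of $Q_{\rm gen}$** Give each core point $x$ a new twin $\tilde x$, and add the comparison $x\tilde x\prec oo'$. Put $\tilde o=o$. Replace each equality $xy\approx x'y'$ by the two comparisons $xy\prec\tilde x'\tilde y'$ and $x'y'\prec\tilde x\tilde y$.

**Construction of $Q_{\rm tri}$** Replace each equality $xy\approx x'y'$ by a new point $z$ and the four comparisons
$$o'z\prec xy\prec oz,\qquad o'z\prec x'y'\prec oz.$$
Then replace each comparison $xy\prec x'y'$ of each core, including these four, by a *path*. Put $z_{-1}=x$, $z_0=y$, $z_P=x'$ and $z_{P+1}=y'$. Add new points $z_1,\dots,z_{P-1}$ and the triplets $(z_i,z_{i-1}^+,z_{i+1}^-)$ for $0\le i\le P$. These triplets imply $xy\prec x'y'$. The ruler already consists of triplets.

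**Proposition 20.** *For large $C$, the sets $Q_{\rm tri}$ and $Q_{\rm gen}$ obey the size bounds of Theorem 5. They are non-contradictory and can be computed in polynomial time.*

*Proof.* The ruler has $O(T)$ points and $O(T^2)$ triplets, where $T=O(R^{1/(1-\alpha)})=o(d^{1+2\alpha})$. There are $J=O(\log d)$ cores. Each contributes $O(NB|\mathcal H||W|)$ points to $Q_{\rm gen}$ and $O(PNB^2|\mathcal H|^2|W|^2)$ comparisons to either set. The size bounds follow from (3), since $N+M=d^{1/C}$. The running time is polynomial because $C$ is constant.

View the comparisons as a directed graph on pairs. Paths only subdivide its edges, so we may ignore them. The pairs $o'z$ and $x\tilde x$ are sources, and the pairs $oz$ and $\tilde x\tilde y$ are sinks. Once these are deleted, each pair containing a core point is a source or a sink, because no such pair occurs in both (Long) and one of (Radius), (Copies), (Short). Only the ruler remains. It has no cycle because it can be realized on a line, as in the next proof. □

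### 4.2 Completeness

**Lemma 21.** *If the formula is satisfiable, then $Q_{\rm tri}$ and $Q_{\rm gen}$ can be realized in every $q$-symmetric normed plane.*

*Proof.* Identify the plane with $\mathbb C$, and scale the norm so that $\|1\|=1$. Multiplication by $\omega$ is an isometry. The unit ball contains all powers of $\omega$, so $\|\zeta\|\le2|\zeta|$ for all $\zeta$. In particular,
$$\|\omega-1\|\le13/q,\qquad\|\omega^{(q-1)/2}-1\|\ge2-\|\omega^{(q-1)/2}+1\|\ge2-7/q.\tag{5}$$

*Ruler.* Let $\phi_i=i+i(i-1)/T$, and place $x_{g,i}$ at the real number $\phi_i/\phi_T^{\,g}$. This respects the identifications, since $\phi_0=0$ and $\phi_1=1$. The gaps $\phi_{i+1}-\phi_i$ are positive and increasing, so the ruler is realized. Let $\theta=\phi_T^{-G}$ be the position of $o'$.

*Core at scale $s$.* Let $\Lambda\le1$ be the position of $t_{s+1}$. Since $i\le\phi_i\le2i$, the position of $t_s$ is at least $\Lambda/(2K)$. Put $\mu=\Lambda/(8KB)$. By (4), $\theta\le\Lambda/T<\mu$. Take $\xi$ from Lemma 12(a), and place
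$$(j,h,w)^i\quad\text{at}\quad\big(\tfrac34\Lambda+i\mu\big)\,\omega^{w\cdot h(\xi^{(j)})}.$$
The radii are less than $\Lambda$ and differ by at most $\Lambda/(8K)$, which gives (Radius) and (Copies). In each (Layer) or (Shift) equality, one pair is obtained from the other by multiplication by a power of $\omega$, so the two lengths are exactly equal. By (5), each (Short) pair has length at most $13\Lambda/q<\Lambda/(2K)$, and each (Long) pair has length at least $\frac34\Lambda(2-7/q)>\Lambda$.

The endpoints of any pair in an equality have norms that differ by at least $\mu$. So its length lies in $[\mu,2\Lambda]$.

*Equalities.* For $Q_{\rm gen}$, place $\tilde x$ at $1+\theta/2$ times the position of $x$. This moves each point by less than $\theta$ and strictly lengthens every pair in an equality. For $Q_{\rm tri}$, if the two pairs have common length $l$, place $z$ at the real number $l+\theta/2$. Then $o'z$ has length $l-\theta/2$ and $oz$ has length $l+\theta/2$.

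*Paths.* Consider a comparison $xy\prec x'y'$ that is replaced by a path, and let its two lengths be $l<l'$. In every case $l'\ge\mu$, and all four points have norm at most $3\Lambda$. Choose $l_1<\dots<l_P$ that divide the interval from $\max(l,l'/2)$ to $l'$ into $P+1$ equal parts. Each $l_i$ is less than the sum of the others, and
$$\textstyle\sum_il_i\ge P\mu/2>6\Lambda\ge\|y-x'\|.$$
By the polygon inequality, the Euclidean plane contains a chain with step lengths $l_1,\dots,l_P$ whose ends are at distance $\|y-x'\|$. Let $\rho_i$ be the distance from its $i$-th vertex to its last vertex. Then $\rho_0=\|y-x'\|$, $\rho_P=0$, and $|\rho_{i-1}-l_i|\le\rho_i\le\rho_{i-1}+l_i$.

We copy this chain into our plane. Suppose $\|z_{i-1}-x'\|=\rho_{i-1}$. The norm circle of radius $l_i$ around $z_{i-1}$ is connected, so on it the distance to $x'$ takes every value in $[\,|\rho_{i-1}-l_i|,\ \rho_{i-1}+l_i\,]$. Choose $z_i$ on this circle with $\|z_i-x'\|=\rho_i$. The chain ends at $z_P=x'$, and all triplets of the path hold. □

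In this realization, every comparison holds with slack $d^{-O(1)}$ and every point has norm $O(P)$. Scaling and rounding give the integer grid of polynomial size mentioned in Section 1.1.

### 4.3 Soundness

Suppose that $Q_{\rm tri}$ or $Q_{\rm gen}$ can be realized in $\ell_p^d$ with $p\in[1,2]$. By Lemma 7, it has an $R$-thin realization $f$ in some $\mathbb R^D$. Padding with zeros, assume $D\ge d^2$. Take the scale $s$ from Corollary 11, and rescale so that $\|f(t_{s+1})\|=1$. We use only the core at this scale. Its points lie in the unit ball, and
$$\|f(t_s)\|\le1/100,\qquad\|f(o')\|\le d^{-2}.$$

In either construction, the triangle inequality shows that the two lengths in each equality differ by at most $\eta=2d^{-2}$. Consider a (Layer) or (Shift) equality $xy\approx x'y'$. Its squared lengths differ by at most $4\eta$. By (Radius), the squared norms of $f(x)$ and $f(x')$ differ by at most $4\eta$, and likewise for $y$ and $y'$. Therefore
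$$\big|\langle f(x),f(y)\rangle-\langle f(x'),f(y')\rangle\big|\le6\eta.\tag{6}$$

For a node $u$, let $v(u)=\frac1B\sum_if(u^i)$, and write $v_j(h,w)=v(j,h,w)$. We denote the trace norm of a matrix by $\|\cdot\|_{\rm tr}$ and the Frobenius norm by $\|\cdot\|_F$.

**Fact 22** (Powers–Størmer [PS70]). *Positive semidefinite matrices $\Gamma,\Gamma'$ satisfy $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le\|\Gamma-\Gamma'\|_{\rm tr}$.*

**Lemma 23.** *The functions $v_0,\dots,v_N$ form an $R'$-sparse program with $R'=R/\delta^4$.*

*Proof.* The values lie in the unit ball, and $v_0$ is constant. Take any list of $I\le d^2$ nodes, possibly with repetitions. Let $X$ be the matrix with columns $v(u)/\sqrt I$, and let $\Gamma=X^\top X$. Its entries are
$$\Gamma_{u,u'}=\frac1{IB^2}\sum_{i,i'}\langle f(u^i),f(u'^{\,i'})\rangle.$$
Write $\Gamma=\Gamma^=+\Gamma^{\ne}$, separating the terms with $i=i'$ from those with $i\ne i'$. We use two estimates.

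- The matrix $\Gamma^=$ is positive semidefinite, so $\|\Gamma^=\|_{\rm tr}=\operatorname{tr}\Gamma^=\le1/B=\delta^2/4$.
- An $I\times I$ matrix with entries at most $6\eta/I$ in absolute value has Frobenius norm at most $6\eta$. By (4), its trace norm is at most $6\eta\sqrt I\le12/d\le\delta^2/4$.

*(Step).* Fix $j$ and $\beta$, and list the pairs $(h,w)$ with $w\cdot h(e_j)=\beta$. If there are none, let $U_{j,\beta}$ be the identity. Otherwise, let $X,\Gamma$ belong to the corresponding nodes in layer $j-1$, and let $X',\Gamma'$ belong to those in layer $j$. By (Layer), (6) and the two estimates, $\|\Gamma-\Gamma'\|_{\rm tr}\le\delta^2$.

Take polar decompositions $X=O\Gamma^{1/2}$ and $X'=O'\Gamma'^{1/2}$, where $O$ and $O'$ have orthonormal columns. Choose an orthogonal matrix $U_{j,\beta}$ with $U_{j,\beta}O=O'$. By Fact 22, $\|X'-U_{j,\beta}X\|_F^2\le\delta^2$. The left side is the mean squared error over the listed pairs. Averaging over the lists gives (Step).

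*(Sparsity).* Fix $j$ and $h$, and list the nodes $(j,h,w)$ for $w\in W$. Define $\Theta_{w,w'}=\Gamma^{\ne}_{w-w',0}$. By (Shift), (6) and the two estimates, $\|\Gamma-\Theta\|_{\rm tr}\le\delta^2/2$.

In the Fourier basis of $\mathbb C^W$, the matrix $\Theta$ is diagonal, and $\Gamma$ becomes the Gram matrix $\hat\Gamma$ of the vectors $\hat v_j(h,y)$. Taking the diagonal part of a matrix does not increase its trace norm. Hence
$$\|\hat\Gamma-\operatorname{diag}\hat\Gamma\|_{\rm tr}\le\delta^2.$$

By thinness, some subspace of dimension at most $R'$ is within $\delta$ of every core point, and hence of every $v(u)$. So the eigenvalues of $\hat\Gamma$ beyond the largest $R'$ sum to at most $\delta^2$. The sum of the $R'$ largest eigenvalues of a Hermitian matrix is $1$-Lipschitz in the trace norm, and $\hat\Gamma$ has the same trace as its diagonal part. Thus the diagonal entries $\|\hat v_j(h,y)\|^2$ beyond the largest $R'$ sum to at most $2\delta^2$. □

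**Lemma 24.** *The formula is satisfiable.*

*Proof.* By Lemmas 23 and 18, some mixture $(c,(S_h))$ has a function $\Phi$ with $\|v_N-\Phi\|\le\sqrt{7qN\delta}=0.05$. Write $(\partial_av)(h,w)=v(h,w+w_a)-v(h,w)$, and define $\partial_b$ in the same way from $w_b$.

By (Copies), $\|v(u)-f(u^1)\|\le0.01$ for every node $u$. So (Short) gives $\|\partial_av_N\|\le0.03$, and (Long) gives $\|\partial_bv_N\|\ge0.98$. Both operators have norm at most $2$. Hence
$$\|\partial_a\Phi\|\le0.13,\qquad\|\partial_b\Phi\|\ge0.88.\tag{7}$$

Suppose the formula is unsatisfiable. For $h$ coming from $(L,a)$, we have $w_a\cdot h(\xi)=a(\xi)$ and $w_b\cdot h(\xi)=b(\xi)$. Parseval's identity, Definition 16 and Lemma 12(b) give
$$\begin{aligned}\|\partial_a\Phi\|^2&=\mathbb E_h\sum_{\xi\in S_h}\|c(\xi)\|^2\,|\omega^{a(\xi)}-1|^2\\
&\ge\sum_\xi\|c(\xi)\|^2\;\mathbb E_a|\omega^{a(\xi)}-1|^2-4\delta^2\\
&\ge\frac18\sum_\xi\|c(\xi)\|^2\,|\omega^{b(\xi)}-1|^2-4\delta^2\ \ge\ \frac18\|\partial_b\Phi\|^2-4\delta^2.\end{aligned}$$
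By (7), the left side is below $0.02$ and the right side is above $0.09$, a contradiction. □

### 4.4 Proofs of the Main Results

Theorem 5 follows from Proposition 20 and Lemmas 21 and 24.

*Proof of Theorems 1, 2 and 3.* Apply Theorem 5 with $\alpha\le\varepsilon/2$. For $Q_{\rm tri}$ we have $d\ge m^{1/(2+4\alpha)}\ge m^{1/2-\varepsilon}$. For $Q_{\rm gen}$ we have $d\ge n^{1/(1+2\alpha)}\ge n^{1-\varepsilon}$. This settles the unsatisfiable case.

For the satisfiable case, the Euclidean plane is $q$-symmetric. So is the plane with norm $\zeta\mapsto\|(\operatorname{Re}\,\omega^j\zeta)_{j\in[q]}\|_p$, which is isometric to a subspace of $\ell_p^q$. □

*Proof of Corollary 4.* Use Theorem 1 with $\varepsilon/4$. We have $r=O(\sqrt m)$ and $n\le3m$, and $m$ may be assumed large. So $2m^{1/2-\varepsilon}$, $2r^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$ are all below $m^{1/2-\varepsilon/4}$. A proposed realization can be checked in polynomial time, so any algorithm as in (a) would distinguish the two cases.

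For (b), follow the argument of [PV88]: run the learner on the uniform distribution over $Q$ with $\gamma=1/(2m)$, and check its output. If $\dim_2(Q)\le2$, the output realizes $Q$ with constant probability. In the other case it never does. □

## 5 Conclusion

For exact Euclidean realization in polynomial time, a planar ground truth does not improve the worst-case exponent of the dimension. The bounds $O(\sqrt m)$, $O(r)$ and $O(n)$ are optimal as approximation guarantees, up to an arbitrarily small loss in the exponent.

Several cases are not covered. Our reduction uses rotations, so it does not handle data that is promised to lie on a line. It uses negative type, so it does not handle $p>2$. For triplets, the paths add many points, and our bound in terms of $n$ is only $n^{1/2-\varepsilon}$. Finally, our results require all comparisons to be satisfied. It would be interesting to know whether the same thresholds hold when a constant fraction may be violated.

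## A Missing Proofs From Section 3

A Label Cover instance is a bipartite graph with a map $\pi_e\colon\Sigma\to\Sigma$ for each edge $e=(u,u')$, where $u$ is the left endpoint. A labeling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $u'$.

**Fact 25** ([AS98, ALM+98, Raz98]). *For every $\gamma>0$ there are a finite alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to Label Cover with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $\gamma$ fraction of them.*

*Proof of Lemma 12.* Choose an integer $\kappa$ with $\cos(\pi/q)^\kappa\le1/2$, and apply Fact 25 with $\gamma=1/(2\kappa)$. Introduce variables $\xi_0$ and $\xi_{u,\sigma}$ over $\mathbb F_q$, for all vertices $u$ and labels $\sigma$. Impose the equations
$$\sum_\sigma\xi_{u,\sigma}=\xi_0\ \text{ for every vertex }u,\qquad\xi_{u',\sigma'}=\sum_{\sigma:\,\pi_e(\sigma)=\sigma'}\xi_{u,\sigma}\ \text{ for every }e=(u,u')\text{ and }\sigma'.$$
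Compute a basis of the solution space, and use it to identify this space with $\mathbb F_q^N$. Adding an unused variable ensures $N\ge1$. Let $b(\xi)=\frac{q-1}2\xi_0$. For each edge $e=(u,u')$ and each $S\subseteq\Sigma$, put the form $a_{e,S}(\xi)=\sum_{\sigma\in S}\xi_{u,\sigma}$ in $\mathcal A$.

For (a), take $\xi_0=1$, and let $\xi_{u,\cdot}$ be the indicator of the label of $u$ in a satisfying labeling.

For (b), we may assume $\xi_0\ne0$, so that every vector $\xi_{u,\cdot}$ is nonzero. Label each vertex independently by a uniformly random element of the support of its vector. For an edge $e=(u,u')$, every element of $\operatorname{supp}\xi_{u',\cdot}$ has a $\pi_e$-preimage in $\operatorname{supp}\xi_{u,\cdot}$. So $e$ is satisfied with probability at least $1/|\operatorname{supp}\xi_{u,\cdot}|$. By the choice of $\gamma$, at least half of the edges have $|\operatorname{supp}\xi_{u,\cdot}|>\kappa$. For each such edge,
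$$\big|\mathbb E_S\,\omega^{a_{e,S}(\xi)}\big|=\prod_\sigma\Big|\frac{1+\omega^{\xi_{u,\sigma}}}2\Big|\le\cos(\pi/q)^\kappa\le\frac12,$$
and hence $\mathbb E_S|\omega^{a_{e,S}(\xi)}-1|^2\ge1$. Thus $\mathbb E_a|\omega^{a(\xi)}-1|^2\ge\frac12\ge\frac18|\omega^{b(\xi)}-1|^2$. □

**Fact 26** ([GUV09], Theorem 3.3). *Let $\mathbb F$ be a finite field, let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F$, and let $g,t$ be positive integers. For $y\in\mathbb F$ and a polynomial $\varphi$ of degree less than $N$, put*
$$L_y(\varphi)=\big((\varphi^{g^i}\bmod E)(y)\big)_{0\le i<t}\in\mathbb F^t.$$
*Then every set $S$ of at most $g^t$ such polynomials satisfies $\sum_y|L_y(S)|\ge\big(|\mathbb F|-(N-1)(g-1)t\big)|S|$.*

*Proof of Lemma 14.* Put $z=N\lceil\log_2k\rceil/\gamma$. Let $g$ be the least power of $q$ with $g^\alpha\ge qz$, and let $t=\lceil\log_gk\rceil$. Let $\mathbb F$ be the smallest field of characteristic $q$ with $|\mathbb F|\ge zg$. Then $|\mathbb F|\le qzg\le g^{1+\alpha}$ and $(N-1)(g-1)t\le\gamma|\mathbb F|$. In fixed characteristic, $\mathbb F$ and $E$ can be found in deterministic polynomial time [Sho90].

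View the elements of $\mathbb F_q^N$ as coefficient vectors of polynomials, and let $\mathcal L=(L_y)_{y\in\mathbb F}$. These maps are $\mathbb F_q$-linear because $g$ is a power of $q$. They are $(k,\gamma)$-lossless by Fact 26. Identifying $\mathbb F^t$ with $\mathbb F_q^\nu$, we get $|\mathcal L|q^\nu=|\mathbb F|^{t+1}\le(g^2k)^{1+\alpha}$, where $g=z^{O(1)}$. □

## B Comparisons in $\ell_p$ Norm

**Fact 27** ([Sch38]). *For $0<p\le2$ there is a map $\psi$ from $\mathbb R$ to a Hilbert space with $\psi(0)=0$ and $\|\psi(s)-\psi(t)\|^2=|s-t|^p$.*

*Proof of Lemma 7.* Let $F$ realize $Q$ in $\ell_p^d$, translated so that $F(o)=0$. For $u\in\mathbb R^d$, let $\Psi(u)=(\psi(u_1),\dots,\psi(u_d))$ in the direct sum of $d$ Hilbert spaces. Then $\|\Psi(u)-\Psi(u')\|=\|u-u'\|_p^{p/2}$, so $f=\Psi\circ F$ also realizes $Q$.

Given $\lambda$ and $\delta$, put $\rho=\lambda^{2/p}$ and $\theta=\delta^2/2$. Consider the grid consisting of $0$ and the numbers $\pm\rho(1-\theta)^j$ for $0\le j\le\lceil\theta^{-1}\ln(d/\theta)\rceil$. The number of its nonzero elements is at most
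$$4\delta^{-2}\big(\ln2d+\delta^{-2}\big)+4\le12\lceil\log_22d\rceil\,\delta^{-4}.$$

If $\|\Psi(u)\|\le\lambda$, then $\|u\|_p\le\rho$. Round each coordinate of $u$ toward zero to the grid, obtaining $u'$. We have $|u_i-u_i'|\le\theta|u_i|+\theta\rho/d$, so $\|u-u'\|_p\le\delta^2\rho$. Therefore $\|\Psi(u)-\Psi(u')\|\le\delta^p\lambda\le\delta\lambda$.

All vectors $\Psi(u')$ lie in the span of at most $R/\delta^4$ vectors, one for each coordinate and each nonzero grid value. Finally, take the span of $f(V)$ as the ambient space. Projecting the approximating subspace onto it increases neither its dimension nor its distance from any $f(x)$. □
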